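# Faithful One-Step Rules Without Disjunctions: Polynomial in the Cutoff up to Depth Three, Exponential at Large Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Chain (MC) models fill missing table cells by counting relational paths, and each has an equivalent one-step Datalog program. For a fixed schema and depth $L$, this program has size polynomial in the model's cutoff $C$, the count beyond which further paths cannot matter. Its rules, however, contain disjunctions of inequalities. We study the cost of removing them without introducing derived predicates. Our main construction shows that, over a fixed schema, every MC model of depth at most three has a faithful disjunction-free program of size $C^{O(1)}$. Distributing the disjunctions cannot achieve this: to test for $C$ paths of length three, exactly $p(C)=2^{\Theta(\sqrt C)}$ distributed rules are needed, where $p$ is the partition function. Polynomial size fails from depth four, already for a rank-one model over one binary table. For the same model, $2^{\Omega(C)}$ rules are necessary when $L\ge C$, and $L^{\Theta(C)}$ rules are necessary and sufficient when $L\ge C^2$. These lower bounds allow disjunction-free rules of any shape and length.

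## 1 Introduction

A learned model is easier to audit when it can be replaced by rules that make the same predictions on every input. Such rules are called *faithful*. Their usefulness depends on how many are needed, and this depends on the language in which they are written.

Tena Cucala et al. (2022) and Wang et al. (2024) studied faithful extraction for the knowledge graph models Neural-LP and DRUM. Anonymous (2026) extended this work to tables of any arity through MC models. For a fixed schema and depth, the programs extracted there are polynomial in the cutoff $C$. To require $C$ distinct paths, a rule lists $C$ paths and says that each pair differs in the first intermediate value, *or* in the second, and so on. That paper regards the disjunctions as shorthand, because distribution turns them into finitely many ordinary rules. For paths of length $L$, distribution turns one rule into $(L-1)^{\binom C2}$ rules. This leaves open whether the polynomial bound holds in ordinary Datalog with inequalities.

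We show that it holds exactly up to depth three. The positive result uses a connection with graph colouring. Matching the inequalities of a rule amounts to colouring a graph with constants, and a graph with many economical colourings can stand for many alternatives at once. We build graphs in which any colouring that mixes the alternatives must use extra constants, and these constants supply the missing paths.

This paper contributes: (1) the exact cost of distribution at depth three, which is the partition number $p(C)$ (Section 3); (2) disjunction-free programs of polynomial size for all MC models of depth at most three over a fixed schema (Section 4); and (3) lower bounds for arbitrary one-step disjunction-free programs, which rule out polynomial size at depth four and are tight, up to a constant factor in the exponent, when $L\ge C^2$ (Section 5). All proofs are in Appendix B.

## 2 Background

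**Datalog.** A *dataset* is a finite set of facts. A rule is *disjunction-free* if its body is a conjunction of atoms and inequalities $t_1\not\approx t_2$. Variables range over the constants of the dataset, and distinct constants are unequal. For a finite program $\mathcal R$, the set $T_{\mathcal R}(\mathcal D)$ consists of the heads of all matches of its rules in $\mathcal D$. As in Anonymous (2026), programs are applied *once*, so no rule uses the output of another. The *size* of a program is its total number of literals.

**MC Models.** A row of table $P$ with a missing value in position $t$ is stored as a fact over an input predicate $P^t$. A *path schema* is a sequence of steps, each leading from one column of a table to another. For each target column, an MC model $\mathcal M$ of depth $L$ gives a nonnegative weight to every path schema of length at most $L$. It predicts a value when the weighted number of paths to it from the known cells of the row exceeds a threshold $\beta\ge0$. The completed rows form $T_{\mathcal M}(\mathcal D)$. The *cutoff* $C$ is the maximum of $\lfloor\beta/w\rfloor+1$ over the positive weights $w$ of nonempty path schemas.

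A rule is *sound* if, on every dataset $\mathcal D$, it derives only facts in $T_{\mathcal M}(\mathcal D)$. A program $\mathcal R$ is *faithful* if $T_{\mathcal R}=T_{\mathcal M}$.

**Multichain Patterns.** A path schema of length $\ell$ corresponds to a conjunction of atoms $\Phi(x,y)$ with linking variables $z_1,\dots,z_{\ell-1}$. Let $\Phi^1,\Phi^2,\dots$ be copies of it that share only $x$ and $y$. The *multichain pattern* of cardinality $c$ is

$$\bigwedge_{j=1}^{c}\Phi^j(x,y)\ \wedge\bigwedge_{1\le j<j'\le c}\ \bigvee_{i=1}^{\ell-1} z_i^j\not\approx z_i^{j'}. \tag{1}$$

With all variables other than $x,y$ read existentially, it says that at least $c$ paths lead from $x$ to $y$. We use the following result.

**Fact 1** (Anonymous, 2026, Definition 6 and Theorem 1). *Consider a schema with $\delta$ tables of arity at most $\nu$, and let $\Omega$ be the set of path schemas of length at most $L$. Every MC model of depth $L$ and cutoff $C$ has a faithful program with at most $\delta\nu[2(C+1)^{|\Omega|-1}]^{\nu-1}$ rules. Each body consists of one atom and at most $\nu|\Omega|$ multichain patterns. The patterns have length at most $L$ and cardinality at most $C$, and only their endpoints occur elsewhere in the rule.*

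**The Counting Model.** Let $\mathcal M_{L,C}$ be the following MC model over one binary table $E$. It has rank one, that is, a single set of step weights. For predicting the second column, the forward step along $E$ has weight 1 at each of the $L$ steps. All other weights are 0, and $\beta=C-1$. Thus $E(a,?)$ is completed by $b$ exactly when at least $C$ directed paths of length $L$, with repeated vertices allowed, lead from $a$ to $b$. The cutoff is $C$, and a single rule containing (1) is faithful.

We write $R(L,C)$ for the least number of rules in a faithful disjunction-free program for $\mathcal M_{L,C}$. Throughout, $C\ge2$, $[n]=\{1,\dots,n\}$, and $\log$ has base two.

## 3 Distributing the Disjunctions

A *distributed body* of (1) is obtained by keeping one inequality from each disjunction. Many of these bodies are redundant, so a natural first attempt is to keep as few of them as possible.

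**Theorem 1.** *(i) A multichain pattern of length $\ell\ge2$ and cardinality $C$ is equivalent to the disjunction of at most $(\ell-1)^{C-1}$ of its distributed bodies. In particular, $R(L,C)\le(L-1)^{C-1}$ for $L\ge2$.*

*(ii) For the pattern of $\mathcal M_{3,C}$, the least number of distributed bodies whose disjunction is equivalent to the pattern is exactly $p(C)$, the number of partitions of $C$.*

Since $p(C)=2^{\Theta(\sqrt C)}$ (Hardy & Ramanujan, 1918), no pruning of the distributed program has polynomial size. Rules of other shapes can do better.

**Example 1.** Consider paths $x,u,v,y$, and call the number of choices of $v$ for a given $u$ the *degree* of $u$. Take a body which requires $u_1,u_4$ to have degree at least two, requires $u_2,u_3$ to have degree at least one, and contains

$$u_1\not\approx u_2\ \wedge\ u_2\not\approx u_3\ \wedge\ u_3\not\approx u_4 .$$

If $u_1\ne u_4$, there are $2+2$ paths. If $u_1=u_4$, then $u_1,u_2,u_3$ are distinct and there are $2+1+1$ paths. This body therefore implies four paths, and it covers both of the partitions $(2,2)$ and $(2,1,1)$.

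## 4 Polynomial Rule Extraction at Depth Three

This section extends Example 1 so that polynomially many bodies cover all partitions of $C$.

### 4.1 Profile Rules

Let $\varphi(u,v)$ be any conjunction of atoms with two distinguished variables $u,v$. Its other variables are either parameters or existential. For a path schema of length three, $u,v$ are the linking variables and $x,y$ are the parameters.

Fix a dataset and values for the parameters. The *degree* of a constant $a$ is the number of constants $b$ for which $\varphi(a,b)$ holds. For each *level* $t\ge1$, let $\pi^*(t)$ be the number of constants of degree at least $t$. The number of pairs satisfying $\varphi$ is $\sum_t\pi^*(t)$.

**Definition 1.** A *profile* is a nonincreasing function $\pi:\mathbb Z_{\ge1}\to\mathbb Z_{\ge0}$ with $\sum_t\pi(t)=C$. Its *tail* at $t$ is $\sigma_\pi(t)=\sum_{t'\ge t}\pi(t')$.

At least $C$ pairs satisfy $\varphi$ exactly when $\pi\le\pi^*$ pointwise for some profile $\pi$. We now define a single body for a whole nonempty set $F$ of profiles.

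**Definition 2.** A *test* is a set $\{\pi\in F:\pi(t)\ge k\}$ or $\{\pi\in F:\sigma_\pi(t)\ge k\}$, where $1\le t\le C+1$ and $0\le k\le C+1$, or the complement of such a set in $F$. A set $Q$ of tests partitions $F$ into nonempty *cells*, according to membership in each test.

A *selector* is a function $g:F\to[C]$ that is constant on the cells of some set of at most three tests and satisfies $g(\pi)\le\pi(1)$ for all $\pi\in F$. Its *weight* is

$$w(g)=\max\{t: g(\pi)\le\pi(t)\text{ for all }\pi\in F\}.$$

**Definition 3.** The body $\psi_F$ has a variable $u_g$ for each selector $g$. It contains:

- for each $g$, the conjunctions $\varphi(u_g,v_{g,i})$ for $i\in[w(g)]$, with fresh existential variables, and the inequalities $v_{g,i}\not\approx v_{g,i'}$ for $i<i'$;
- the inequality $u_g\not\approx u_{g'}$ whenever $g(\pi)\ne g'(\pi)$ for every $\pi\in F$.

Intuitively, if the data has profile $\pi$, then $u_g$ is the constant with the $g(\pi)$-th largest degree.

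**Lemma 1.** *The body $\psi_F$ consists of $C^{O(1)}$ copies of $\varphi$ and inequalities. It has a match whenever $\pi\le\pi^*$ for some $\pi\in F$.*

### 4.2 Faithfulness of Profile Rules

For $\psi_F$ to imply $C$ pairs, the profiles in $F$ must resemble one another. Define

$$\mathrm{lo}(t)=\min_{\pi\in F}\pi(t),\qquad \mathrm{hi}(t)=\max_{\pi\in F}\pi(t),\qquad \Delta(t)=\max_{\pi\in F}\sigma_\pi(t)-\min_{\pi\in F}\sigma_\pi(t).$$

Put $\eta=1/100$, and fix an integer $A_0$ such that $3((1+2\eta)A)^{7/8}\le\eta A$ for all $A\ge A_0$. Level $t$ is *tight* if $\mathrm{hi}(t)\le(1+\eta)\,\mathrm{lo}(t)$. Intervals of levels contain only integers, and $I_i=[2^i,2^{i+1})$ for $i\ge0$.

**Definition 4.** The set $F$ is *regular* if the following conditions hold.

- **(R1)** All $\pi\in F$ have the same value $\pi(1)$ and the same function $\min(\pi(\cdot),A_0)$.
- **(R2)** At least half of the levels of each $I_i$ are tight.
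- **(R3)** Whenever $r\in I_i$ and $\mathrm{lo}(r)\ge A_0$,
$$\Delta(2^{i+1})+\sum_{r\le t<2^{i+1}}\bigl(\mathrm{hi}(t)-\mathrm{lo}(t)\bigr)\le \eta\,2^{i-3}\,\mathrm{lo}(r).$$

Conditions (R2) and (R3) ask only for approximate agreement, yet they give an exact conclusion.

**Lemma 2.** *If $F$ is regular and $\psi_F$ has a match, then at least $C$ pairs satisfy $\varphi$.*

The proof decodes a match into a claimed value of $\pi^*(t)$ at each level. The claims can become inconsistent at a level $r$ only if every earlier tight level has $\Omega(\mathrm{lo}(r))$ spare constants. By (R2) and (R3), these spare constants account for at least as many pairs as the inconsistency loses.

**Lemma 3.** *The profiles can be partitioned into $C^{O(1)}$ regular sets.*

The three lemmas give our main result.

**Theorem 2.** *(i) For every conjunction of atoms $\varphi(u,v)$, the condition "at least $C$ pairs $(u,v)$ satisfy $\varphi$" is equivalent to a disjunction of $C^{O(1)}$ disjunction-free bodies. They can be computed in time polynomial in $C$ and the length of $\varphi$.*

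*(ii) Over a fixed schema, every MC model of depth at most three and cutoff $C$ has a faithful disjunction-free program of size $C^{O(1)}$.*

## 5 Lower Bounds for Arbitrary Rules

Theorems 1 and 2 show that a lower bound for distributed rules need not hold for other rules. We therefore need an argument that makes no assumption on the shape of a body.

### 5.1 Blends

A *network* with $d\ge1$ inner layers is a directed graph with layers $\{\mathsf s\},V_1,\dots,V_d,\{\mathsf t\}$, in which every edge leads from one layer to the next. Its *paths* are those from $\mathsf s$ to $\mathsf t$. Its dataset $\mathcal D_G$ contains $E(a,b)$ for each edge $(a,b)$, together with the incomplete row $E^2(\mathsf s)$. Vertices are always named by constants that do not occur in the program under consideration.

**Definition 5.** Let $G,G'$ be networks with equally many layers. Let $f$ map each pair $(a,a')$ of vertices from corresponding layers to a vertex in the same layer of a new network, in such a way that

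$$f(a,a')=f(b,b')\quad\Longrightarrow\quad a=b\ \text{ or }\ a'=b'. \tag{2}$$

Give the new network an edge from $f(a,a')$ to $f(b,b')$ for all edges $(a,b)$ of $G$ and $(a',b')$ of $G'$. The result is a *blend* of $G$ and $G'$. We write $\mu(G,G')$ for the least number of paths in a blend.

**Lemma 4.** *Let $\mathcal G$ be a set of networks with $L-1$ inner layers, each having at least $C$ paths. If $\mu(G,G')<C$ for all distinct $G,G'\in\mathcal G$, then $R(L,C)\ge|\mathcal G|$.*

### 5.2 The Cost of Greater Depth

The first application shows that the depth in Theorem 2 cannot be increased.

**Proposition 1.** *(i) For every $L\ge4$, we have $R(L,C)\ge C^{\Omega(\log C)}$.*

*(ii) For infinitely many $C$ there is a depth $L=O(\log^2C)$ with $R(L,C)\ge 2^{C^{1/2-o(1)}}$.*

Both parts use networks made of $h$ parallel components. Blending them component by component leaves about $h^2$ paths from unrelated pairs, which limits the method to $h\le\sqrt C$. To get past this limit, we nest the construction and use an error-correcting code at each stage. The product of the rates of these codes stays bounded away from zero.

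**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $L\ge C\ge3$,*

$$(2L/C)^{cC}\ \le\ R(L,C)\ \le\ (L-1)^{C-1}.$$

*In particular, $R(L,C)=L^{\Theta(C)}$ when $L\ge C^2$.*

At such depths, arbitrary rules improve on the pruned distribution of Theorem 1 by at most a constant factor in the exponent.

## 6 Conclusion and Future Work

For one-step programs over a fixed schema, the polynomial bound of Fact 1 survives the removal of disjunctions exactly up to depth three. Achieving it requires rules that distribution never produces. When $L\ge C^2$, a single extracted rule can stand for $L^{\Theta(C)}$ ordinary rules.

We have not proved matching bounds for $4\le L<C^2$ in general. The degree of the polynomial in Theorem 2 is also very large, mainly because of the constant $A_0$, so the construction is not a practical extraction method. Finding the least possible degree is a natural next question.

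## References

Anonymous. Faithful rule learning for tabular cell completion. Submission to ICLR 2027, 2026.

A. Bonifati, S. Dumbrava, G. Fletcher, J. Hidders, M. Hofer, W. Martens, F. Murlak, J. Shinavier, S. Staworko, and D. Tomaszuk. Threshold queries in theory and in the wild. *Proc. VLDB Endow.*, 2022. arXiv:2106.15703.

J. Brakensiek and V. Guruswami. New hardness results for graph and hypergraph colorings. In *Proc. CCC*, pp. 14:1–14:27, 2016.

D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 7, 1957.

E. N. Gilbert. A comparison of signalling alphabets. *Bell System Tech. J.*, 31, 1952.

D. Greenwell and L. Lovász. Applications of product colouring. *Acta Math. Acad. Sci. Hungar.*, 25, 1974.

D. J. Guan and X. Zhu. A coloring problem for weighted graphs. *Inform. Process. Lett.*, 61, 1997.

G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.*, 17, 1918.

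P. Koutris, T. Milo, S. Roy, and D. Suciu. Answering conjunctive queries with inequalities. In *Proc. ICDT*, 2015.

N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 49, 1994.

H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.*, 9, 1957.

B. ten Cate and V. Dalmau. The product homomorphism problem and applications. In *Proc. ICDT*, 2015.

D. J. Tena Cucala, B. Cuenca Grau, and B. Motik. Faithful approaches to rule learning. In *Proc. KR*, 2022.

X. Wang, D. J. Tena Cucala, B. Cuenca Grau, and I. Horrocks. Faithful rule extraction for differentiable rule learning models. In *Proc. ICLR*, 2024.

## A Extended Related Work

**Counting with Inequalities.** The closest earlier constructions are those of Wang et al. (2024) and Anonymous (2026), both of which count paths using disjunctions of inequalities. The condition in Theorem 2(i) is a threshold query in the sense of Bonifati et al. (2022), who study how to evaluate such queries. Koutris et al. (2015) study the evaluation of conjunctive queries with inequalities. Our question concerns the size of an equivalent union of such queries.

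**Graph Colouring.** Soundness of $\psi_F$ is a lower bound on a weighted chromatic number, in which each colour costs the largest weight in its class (Guan & Zhu, 1997). Greenwell & Lovász (1974) showed that optimal colourings of powers of a complete graph on at least three vertices depend on a single coordinate. Brakensiek & Guruswami (2016) proved a version that tolerates extra colours and used it for hardness reductions. Lemma 5 below is a simple variant of their result for unequal sides. Encoding a choice by the coordinate that a colouring follows is also their technique. What we add is the propagation of this choice between degree levels, the exact accounting when propagation fails, and the partition into polynomially many regular sets.

**Other Tools.** Theorem 1(ii) uses the dominance argument behind the theorem of Gale (1957) and Ryser (1957). Blends adapt the direct product argument for conjunctive queries (see ten Cate & Dalmau, 2015) to inequalities. We also use greedy codes (Gilbert, 1952) and polynomial designs (Nisan & Wigderson, 1994).

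## B Proofs

### B.1 Proof of Theorem 1

Every distributed body implies the pattern, so the task is to cover all of the pattern's matches.

**Part (i).** Order the constants arbitrarily, and sort $C$ distinct paths lexicographically. Let $i_j\in[\ell-1]$ be the first position at which paths $j$ and $j+1$ differ. For $j<j'$, paths $j$ and $j'$ first differ at position $\min(i_j,\dots,i_{j'-1})$. The sequence $(i_1,\dots,i_{C-1})$ therefore determines a distributed body that these paths satisfy.

**Part (ii), upper bound.** For a partition $\lambda$ of $C$, divide the copies into blocks of sizes $\lambda_1,\lambda_2,\dots$. Keep the inequality on $z_2$ within a block, and the inequality on $z_1$ between blocks. Any $C$ distinct paths, grouped by their value of $z_1$, satisfy one of these bodies.

**Part (ii), lower bound.** Let $G_\lambda$ be the network with two inner layers whose middle edges form the diagram $\{(a,b):b\le\lambda_a\}$, with all edges from $\mathsf s$ and to $\mathsf t$ present. It has exactly $C$ paths.

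Suppose that one distributed body matches both $G_\lambda$ and $G_{\lambda'}$. The matches give bijections $j\mapsto(a_j,b_j)$ and $j\mapsto(a'_j,b'_j)$ from $[C]$ to the two diagrams. If $j\ne j'$ and $a_j=a_{j'}$, then the body must contain the inequality on $z_2$ for this pair, so $b'_j\ne b'_{j'}$. Hence, for every $m$,

$$|\{j:b'_j\le m\}|\le\sum_a\min(\lambda_a,m)=|\{j:b_j\le m\}|.$$

By symmetry, equality holds. The two diagrams have the same column lengths, so $\lambda=\lambda'$. ∎

### B.2 Proof of Lemma 1

There are $O(C^2)$ tests, and three tests have at most eight cells. So there are $O(C^{14})$ selectors, each of weight at most $C$.

Suppose that $\pi\in F$ and $\pi\le\pi^*$. List the constants as $a_1,a_2,\dots$ in order of nonincreasing degree, and map $u_g$ to $a_{g(\pi)}$. This satisfies all inequalities between the variables $u_g$. Since $g(\pi)\le\pi(w(g))\le\pi^*(w(g))$, the image of $u_g$ has degree at least $w(g)$. The remaining variables can therefore be matched. ∎

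### B.3 Colourings of Grids

A colouring of a grid $[A_1]\times\dots\times[A_m]$ is *proper* if any two points of the same colour agree in some coordinate. A *class* is the nonempty set of all points of one colour. A *$k$-slice* is a set of the form $\{x:x_k=i\}$.

A colouring *follows coordinate $k$ with slack $e$* if, after the points of at most $e$ colours are discarded, two remaining points have the same colour exactly when they agree in coordinate $k$. This property passes to subsets of the grid.

**Lemma 5.** *Let $m\le8$, $A\ge A_0$ and $A\le A_1,\dots,A_m\le(1+\eta)A$. A proper colouring with at most $M\le(1+2\eta)A$ colours follows some coordinate $k$ with slack $M-A_k$.*

*Proof.* It suffices to find $k$ such that every $k$-slice contains a whole class. We then keep one such class for each $k$-slice and discard the others. The case $m=1$ is immediate, so let $m\ge2$ and put $B=(1+2\eta)A$.

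A class that is not contained in a given slice has at most $(m-1)B^{m-2}$ points in that slice. Indeed, it has a point $y$ outside the slice, and each of its points inside must agree with $y$ in one of the other $m-1$ coordinates. Every class is covered by the $m$ slices through any one of its points. So a class contained in no slice has at most $m^2B^{m-2}$ points.

Call a slice *bare* if it contains no class, and let $b_k$ be the number of bare $k$-slices. A point whose $m$ slices are all bare belongs to a class contained in no slice. Thus $\prod_k b_k\le m^2B^{m-1}$, and some $k$ satisfies $b_k\le3B^{7/8}\le\eta A$.

Suppose that some $k$-slice is bare. At least $A-b_k$ classes lie in other $k$-slices, so at most $3\eta A$ classes meet this one. Counting its points gives

$$A^{m-1}\le3\eta A\cdot7B^{m-2}\le21\eta(1+2\eta)^6A^{m-1}<A^{m-1},$$

a contradiction. ∎

**Lemma 6.** *Consider a proper colouring of $[A_1]\times[A_2]$, where $A_1,A_2\ge A\ge A_0$, that follows coordinate 1 with slack $2\eta A$. Then (a) it uses at least $A_1$ colours, and (b) it does not follow coordinate 2 with slack $2\eta A$.*

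*Proof.* (a) We show that every 1-slice contains a class. If the slice has an undiscarded point, it contains that point's class. Otherwise, its $A_2$ points carry at most $2\eta A$ colours, so two of them share a colour. Any point of that colour agrees with each of the two in some coordinate, and hence lies in the slice.

(b) Suppose that it does. Restrict to $[A]^2$, where each class lies in a slice and so has at most $A$ points. Discarding both sets of colours leaves at least $(1-4\eta)A^2>A$ points. Two of these agree in coordinate 1. They have the same colour, so they also agree in coordinate 2, which is impossible for distinct points. ∎

### B.4 Proof of Lemma 2

Fix a match of $\psi_F$, and colour each selector $g$ by the image of $u_g$. For a set $Q$ of at most three tests, let $\Gamma(Q,t)$ be the set of selectors of weight at least $t$ that are constant on the cells of $Q$. This is a grid with one coordinate for each cell:

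$$\Gamma(Q,t)=\prod_{\text{cells }P}\Bigl[\min_{\pi\in P}\pi(t)\Bigr].$$

By Definition 3, its colouring is proper and uses only constants of degree at least $t$. So it uses at most $\pi^*(t)$ colours. Taking $Q=\emptyset$ gives

$$\pi^*(t)\ge\mathrm{lo}(t). \tag{3}$$

Also, $\Gamma(Q',t')\subseteq\Gamma(Q,t)$ whenever $Q'\subseteq Q$ and $t'\ge t$.

The function $\mathrm{lo}$ is nonincreasing. Let $z\le C+1$ be the first level with $\mathrm{lo}(z)<A_0$. By (R1), all profiles in $F$ agree at level 1 and at all levels $t\ge z$. In particular, $\Delta(2)=\Delta(z)=0$.

**Decoding at one level.** An *anchor* is a tight level $s<z$ with $\pi^*(s)\le(1+2\eta)\,\mathrm{lo}(s)$. For an anchor $s$, Lemma 5 shows that $\Gamma(Q,s)$ follows some cell $P_s(Q)$ with slack

$$\pi^*(s)-\min_{\pi\in P_s(Q)}\pi(s)\ \le\ 2\eta\,\mathrm{lo}(s). \tag{4}$$

For a single test $T$, Lemma 6(b) shows that only one cell can be followed with slack $2\eta\,\mathrm{lo}(s)$; this is trivial if there is just one cell. Say that $s$ *accepts* $T$ if that cell is $T$. Exactly one of $T$ and $F\setminus T$ is accepted.

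If $s$ accepts $T\in Q$, then $P_s(Q)\subseteq T$. Otherwise, the subgrid $\Gamma(\{T\},s)$ would follow $F\setminus T$ with the slack in (4). Consequently, *any three tests accepted by $s$ have a common member*.

For $t\le C+1$, let $n_s(t)$ be the largest $k$ such that $s$ accepts $\{\pi:\pi(t)\ge k\}$. Let $\tau_s(t)$ be the largest $k$ such that $s$ accepts $\{\pi:\sigma_\pi(t)\ge k\}$. Since $F$ is accepted and $\emptyset$ is not, $n_s(t)$ lies between $\mathrm{lo}(t)$ and $\mathrm{hi}(t)$, and $\tau_s(t)$ lies between the least and greatest tails at $t$.

For $t\le C$, the three tests $\sigma_\pi(t)\ge\tau_s(t)$, $\sigma_\pi(t+1)\le\tau_s(t+1)$ and $\pi(t)\le n_s(t)$ are accepted. A common member gives

$$n_s(t)\ge\tau_s(t)-\tau_s(t+1). \tag{5}$$

**Propagation.** For an anchor $s$, put $e_s=\pi^*(s)-n_s(s)$. Then $e_s\le2\eta\,\mathrm{lo}(s)$.

*Claim.* Let $s$ be an anchor, let $s\le t<z$, and suppose that $e_s\le2\eta\,\mathrm{lo}(t)$. Then $\pi^*(t)\ge n_s(t)$. If $t$ is also an anchor, it accepts the same tests as $s$.

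To prove the claim, let $T$ be accepted by $s$, and let $Q$ consist of $T$ and $\{\pi:\pi(s)\ge n_s(s)\}$. The cell $P_s(Q)$ lies in both tests, so the slack in (4) is at most $e_s$. The subgrid $\Gamma(\{T\},t)$ therefore follows $T$ with slack $2\eta\,\mathrm{lo}(t)$. If $t$ is an anchor, this means that $t$ accepts $T$, which proves the second assertion. For the first, take $T=\{\pi:\pi(t)\ge n_s(t)\}$ and apply Lemma 6(a), or (3) if $T=F$.

**Breaks.** A level $r<z$ is a *break* if no anchor $s<r$ has $e_s\le\eta\,\mathrm{lo}(r)$. Level 1 is a break if $z>1$. For $t<z$, let $r(t)$ be the last break at or before $t$.

Suppose that $t<z$ is not a break, and write $r=r(t)$. We show by induction on $t$ that:

- $r$ is an anchor;
- $\pi^*(t)\ge n_r(t)$;
- if $t$ is an anchor, it accepts the same tests as $r$.

Some anchor $s<t$ has $e_s\le\eta\,\mathrm{lo}(t)\le\eta\,\mathrm{lo}(r)$. Since $r$ is a break, $s\ge r$. Either $s=r$, or the induction hypothesis for $s$ shows that $r$ is an anchor accepting the same tests as $s$. The claim, applied to $s$ and $t$, completes the induction.

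Define $n(t)=n_{r(t)}(t)$ if $t<z$ and $r(t)$ is an anchor, and $n(t)=\mathrm{lo}(t)$ otherwise. Put $e(t)=\pi^*(t)-n(t)$. The induction, the claim with $t=s$, and (3) give

$$\mathrm{lo}(t)\le n(t)\le\mathrm{hi}(t),\qquad e(t)\ge0,\qquad e(s)=e_s\ \text{ for every anchor }s.$$

**Surplus.** If $r$ is a break and $s<r$ is tight, then $e(s)>\eta\,\mathrm{lo}(r)$. For an anchor $s$, this is the definition of a break. For any other tight $s$,

$$e(s)>(1+2\eta)\,\mathrm{lo}(s)-(1+\eta)\,\mathrm{lo}(s)\ge\eta\,\mathrm{lo}(r).$$

Let $\mathcal B$ be the set of $i\ge1$ such that $I_i$ contains a break, and let $r_i$ be the first break in $I_i$. By (R2), $I_{i-1}$ has at least $2^{i-2}$ tight levels. Summing over these disjoint sets of levels gives

$$\sum_te(t)\ge\sum_{i\in\mathcal B}\eta\,2^{i-2}\,\mathrm{lo}(r_i). \tag{6}$$

**Deficit.** Fix $\pi\in F$. We bound $\sum_t(\pi(t)-n(t))$, to which only levels in $[2,z)$ contribute. For $i\in\mathcal B$, let $J_i=[r_i,2^{i+1})$ and $W_i=\sum_{t\in J_i}(\mathrm{hi}(t)-\mathrm{lo}(t))$. The levels in $J_i$ contribute at most $W_i$.

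Removing all $J_i$ from $[2,z)$ leaves maximal intervals $[t_1,t_2)$ that contain no break. Each left endpoint is 2 or some $2^{i+1}$ with $i\in\mathcal B$. Each right endpoint is $z$ or some $r_i$. On such an interval, $r(t)$ is a fixed anchor $r$, so (5) telescopes:

$$\sum_{t_1\le t<t_2}(\pi(t)-n(t))\le\bigl(\sigma_\pi(t_1)-\sigma_\pi(t_2)\bigr)-\bigl(\tau_r(t_1)-\tau_r(t_2)\bigr)\le\Delta(t_1)+\Delta(t_2).$$

We have $\Delta(2)=\Delta(z)=0$ and $\Delta(r_i)\le W_i+\Delta(2^{i+1})$. Hence, by (R3),

$$\sum_t(\pi(t)-n(t))\le2\sum_{i\in\mathcal B}\bigl(W_i+\Delta(2^{i+1})\bigr)\le\sum_{i\in\mathcal B}\eta\,2^{i-2}\,\mathrm{lo}(r_i). \tag{7}$$

Together, (6) and (7) give $\sum_t\pi^*(t)=\sum_tn(t)+\sum_te(t)\ge\sum_t\pi(t)=C$. ∎

### B.5 Proof of Lemma 3

We give each profile one of $C^{O(1)}$ descriptions, and show that the profiles with a given description form a regular set.

**Descriptions.** Let $\varepsilon=\eta/56$. The *height* of $\pi$ at $t$ is

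$$h(t)=\lfloor\log_{1+\varepsilon}\max(\pi(t),1)\rfloor .$$

It is nonincreasing, and lies between 0 and $H=\log_{1+\varepsilon}C=O(\log C)$. The *drop* of $J=[t_1,t_2)$ is $D(J)=h(t_1)-h(t_2)$. The drops of disjoint intervals sum to at most $H$.

For each $i$ with $2^i\le C$, bisect $I_i$ recursively. An interval $J\subseteq I_i$ with $|J|>1$ is split if at least one of the following holds:

- **(S1)** $|J|>2^i/(2D(I_i)+2)$;
- **(S2)** $D(J)\ge1$ and $|J|>\varepsilon^2\,2^{i-D(J)}$.

The intervals that are not split are *final*. The description of $\pi$ has three parts:

1. the value $\pi(1)$ and the function $\min(\pi(\cdot),A_0)$;
2. the bisection forest, and the heights at both endpoints of every final interval;
3. the numbers $\lfloor\sigma_\pi(2^i)/\kappa_i\rfloor$ for $2^i\le C$, where $\kappa_i=\varepsilon\,2^i(1+\varepsilon)^{h(2^i)}$.

**Number of descriptions.** Part 1 has at most $(C+1)^{A_0+1}$ values, since the truncated function is determined by the number of levels at which it reaches each of $1,\dots,A_0$.

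Fewer than $4D(I_i)+4$ intervals in the tree of $I_i$ satisfy (S1), which gives $O(\log C)$ in total. An interval $J$ satisfying (S2) lies at depth less than $D(J)+2\log(1/\varepsilon)$. Since $D(J)\ge1$, it has $O(D(J))$ ancestors, counting itself. The inclusion-minimal intervals of the forest that satisfy (S2) are disjoint, and every other interval satisfying (S2) is an ancestor of one of them. So $O(H)$ intervals satisfy (S2).

The forest thus has $O(\log C)$ nodes and $2^{O(\log C)}$ possible shapes. The recorded heights form a nonincreasing sequence of $O(\log C)$ integers between 0 and $H$. There are $2^{O(\log C)}$ such sequences.

For part 3, fix part 2 and proceed from the largest $i$ downwards, starting from $\sigma_\pi(2^{i+1})=0$. Given the entry for $i+1$, the tail $\sigma_\pi(2^i)$ lies in a known range of length at most

$$\kappa_{i+1}+2^i(1+\varepsilon)^{h(2^i)+1}\le(2+2/\varepsilon)\,\kappa_i .$$

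Each entry therefore has $O(1)$ possible values, and part 3 has $C^{O(1)}$.

**Regularity.** Let $F$ be the set of profiles with a given description. Part 1 gives (R1).

Call a final interval *uncertain* if it has more than one level and a positive drop. At a level $t$ outside the uncertain intervals, the height is determined by the description. At such a level,

$$\mathrm{hi}(t)-\mathrm{lo}(t)\le\varepsilon\,\mathrm{lo}(t), \tag{8}$$

where the case $\mathrm{lo}(t)=0$ follows from (R1). In particular, $t$ is tight. The interval $I_i$ contains at most $D(I_i)$ uncertain intervals. They fail (S1), so they cover less than half of $I_i$. This proves (R2).

For (R3), let $r\in I_i$ with $\mathrm{lo}(r)\ge A_0$. Every recorded endpoint $t\ge r$ satisfies $(1+\varepsilon)^{h(t)}\le\pi(r)$ for all $\pi\in F$. Hence

$$(1+\varepsilon)^{h(t)}\le\mathrm{lo}(r). \tag{9}$$

Consider an uncertain interval $J=[t_1,t_2)\subseteq I_i$ with $t_2>r$. It fails (S2), so

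$$\sum_{t\in J}\mathrm{hi}(t)\le\varepsilon^2\,2^{i-D(J)}(1+\varepsilon)^{h(t_2)+D(J)+1}\le2\varepsilon^2\,2^i(1+\varepsilon)^{h(t_2)}.$$

Different uncertain intervals have different values of $h(t_2)$. By (9) and a geometric sum, these intervals together contribute at most $4\varepsilon2^i\,\mathrm{lo}(r)$ to the left side of (R3). By (8), the other levels contribute at most $\varepsilon2^i\,\mathrm{lo}(r)$.

Finally, $\Delta(2^{i+1})$ is zero if $2^{i+1}>C$. Otherwise, part 3 and (9) bound it by $\kappa_{i+1}\le2\varepsilon2^i\,\mathrm{lo}(r)$. The total is at most $7\varepsilon2^i\,\mathrm{lo}(r)=\eta\,2^{i-3}\,\mathrm{lo}(r)$. ∎

### B.6 Proof of Theorem 2

**Part (i).** Take the bodies $\psi_F$ for the regular sets of Lemma 3. If at least $C$ pairs satisfy $\varphi$, then one of these bodies has a match by Lemma 1. The converse is Lemma 2.

For the running time, the count in B.5 enumerates polynomially many candidate descriptions. Discard those whose forest disagrees with (S1) and (S2) for the recorded heights. Profiles correspond to paths in a directed acyclic graph on the $O(C^3)$ triples $(t,\pi(t),\sigma_\pi(t))$, and a description or a test only forbids some of these triples. Reachability therefore decides whether some profile has a given description and passes given tests. Such queries determine the nonempty sets $F$, their cells, the selectors and their weights, and the inequalities of $\psi_F$.

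**Part (ii).** Start from the program of Fact 1, which has $C^{O(1)}$ rules with $O(1)$ patterns each. A pattern of length one and cardinality at least two contains an empty disjunction, so any rule containing it can be deleted. All other patterns of length at most two are already disjunction-free.

In each remaining rule, replace every pattern of length three and cardinality at least two by one of the bodies from part (i), in all possible ways and with fresh variables. This preserves the derived facts and multiplies the size by $C^{O(1)}$. ∎

### B.7 Proof of Lemma 4

A faithful program derives $E(\mathsf s,\mathsf t)$ on every $\mathcal D_G$ with $G\in\mathcal G$, and all its rules are sound. It suffices to show that no sound disjunction-free rule derives this fact on two of these datasets.

Suppose that a rule does so on $\mathcal D_G$ and $\mathcal D_{G'}$, with matches $\theta$ and $\theta'$. Its atoms contain no constants, because no vertex name occurs in the program.

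Let $f$ define a blend with fewer than $C$ paths. Extend $f$ injectively, with fresh values, to pairs of vertices from different layers, so that (2) still holds. Let $\mathcal D$ contain $E(f(a,a'),f(b,b'))$ for all edges $(a,b)$ of $G$ and $(a',b')$ of $G'$, and $E^2(f(a,a'))$ for all pairs of vertices.

The assignment $x\mapsto f(x\theta,x\theta')$ satisfies every body atom in $\mathcal D$. It satisfies the inequalities between variables by (2). Inequalities involving constants of the program remain true, since those constants do not occur in $\mathcal D$. So the rule derives $E(f(\mathsf s,\mathsf s),f(\mathsf t,\mathsf t))$.

Every path of $\mathcal D$ starting at $f(\mathsf s,\mathsf s)$ stays in the blend, so fewer than $C$ of them reach $f(\mathsf t,\mathsf t)$. The rule is not sound. ∎

### B.8 Proof of Proposition 1

We first record three constructions, which are also used in B.9.

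**Boxes.** For $\alpha\in\mathbb Z_{\ge1}^d$, the *box* $B_\alpha$ has $\alpha_j$ vertices in inner layer $j$ and all edges between consecutive layers. It has $\prod_j\alpha_j$ paths. Projecting each layer of pairs onto its smaller side gives

$$\mu(B_\alpha,B_{\alpha'})\le\prod_j\min(\alpha_j,\alpha'_j). \tag{10}$$

**Parallel composition.** For networks $G_a$ with equally many layers, form $\bigoplus_aG_a$ from their disjoint union by identifying all sources and identifying all sinks. Path counts add. Blending each pair of components separately, on disjoint sets of inner vertices, gives

$$\mu\Bigl(\bigoplus_aG_a,\bigoplus_bG'_b\Bigr)\le\sum_{a,b}\mu(G_a,G'_b). \tag{11}$$

**Padding.** Adding single-vertex layers at either end of a network preserves its path count. Padding two networks in the same way does not increase $\mu$.

**A common bound.** Suppose that we have $M$ boxes with $d$ inner layers and $V$ paths each, and that $\sum_{\alpha'\ne\alpha}\mu(B_\alpha,B_{\alpha'})\le V/4$ for each box $B_\alpha$. We claim that

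$$V\le C\le MV/48\ \text{ and }\ L\ge d+1\quad\Longrightarrow\quad R(L,C)\ge2^{C/(4V)}. \tag{12}$$

Put $h=\lceil C/V\rceil\le2C/V\le M/24$ and $j=\lceil h/4\rceil$. A uniformly random set of $h$ boxes shares at least $j$ members with a given such set with probability at most

$$\binom hj(h/M)^j\le(4e/24)^j\le2^{-j}.$$

Greedy choice therefore gives at least $2^{h/4}$ sets of $h$ boxes with pairwise intersections smaller than $h/4$. The parallel composition of each set has $hV\ge C$ paths. By (11), any two of these compositions have $\mu<hV/4+hV/4\le C$. Padding and Lemma 4 prove (12).

**Part (i).** Take the vectors $(30^{i_1},30^{i_2},30^{i_3})$ whose nonnegative integer exponents sum to $m$. Then $V=30^m$ and $M=\binom{m+2}2$. For a given exponent vector, at most $6^j$ others are at $\ell_1$-distance $2j$, since each is reached by moving one unit between coordinates $j$ times. For each of these, (10) gives the bound $V/30^j$. The sum is at most $V\sum_{j\ge1}5^{-j}=V/4$.

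Choose the least $m$ with $MV\ge48C$. Then $MV\le4320C$ and $m=\Theta(\log C)$. For large $C$, it follows that $C/V\ge M/4320\ge1$. So (12) gives $R(L,C)\ge2^{\Omega(\log^2C)}$.

**Part (ii).** Let $q$ be a large prime, let $d=q^2$, and let $k=\lfloor(q-2)/\log(2q)\rfloor$. Index the inner layers by $\mathbb F_q^2$. For each polynomial over $\mathbb F_q$ of degree less than $k$, take the vector equal to 2 on its graph and 1 elsewhere. Then $V=2^q$ and $M=q^k=2^{(1-o(1))q}$.

Two graphs share fewer than $k$ points, so the required sum is at most $M2^k\le V/4$. Apply (12) with $C=\lfloor MV/48\rfloor=2^{(2-o(1))q}$ and $L=q^2+1$. ∎

### B.9 Proof of Theorem 3

The upper bound is Theorem 1(i). For the lower bound, fix an integer $K\ge2$. For every $C\ge3$, we construct a family $\mathcal G(C)$ of at least two networks with the following properties:

- all members have the same number of inner layers, which is at most $KC/3$;
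- every member has exactly $C$ paths;
- distinct members satisfy $\mu(G,G')\le C-\sqrt C$.

Write $\rho(C)=\log|\mathcal G(C)|/C$, and let $C_0$ be a sufficiently large absolute constant.

**Base case.** For $3\le C<C_0$, take the $K$ boxes with $K$ inner layers in which one layer has $C$ vertices and the others have one. By (10), distinct members have $\mu\le1\le C-\sqrt C$. Here $\rho(C)\ge(\log K)/C_0$.

**Recursive step.** For $C\ge C_0$, let $h=\lfloor C^{1/4}\rfloor$ and $D=\lceil3\sqrt h\,\rceil$. Write $C=C_1+\dots+C_h$, with each $C_a$ equal to $\lfloor C/h\rfloor$ or $\lceil C/h\rceil$. We choose $C_0$ so that $\max(3,C/(2h))\le C_a\le C/2$ and

$$\Bigl(1-\frac hC\Bigr)\Bigl(1-\frac{D(1+\log h)}h\Bigr)\ge1-C^{-1/10}. \tag{13}$$

This is possible because $D(1+\log h)/h=O(C^{-1/8}\log C)$.

Let $q=\min_a|\mathcal G(C_a)|\ge2$, and number $q$ members of each $\mathcal G(C_a)$. Arrange $h$ consecutive windows of layers, where window $a$ has as many layers as the members of $\mathcal G(C_a)$ have inner layers. The total is at most $KC/3$. Pad the members of $\mathcal G(C_a)$ so that their original inner layers occupy window $a$.

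For a word $x\in[q]^h$, let $G_x$ be the parallel composition, over all $a$, of the padded member numbered $x_a$ of $\mathcal G(C_a)$. It has exactly $C$ paths.

At most $(hq)^D$ words are at Hamming distance less than $D$ from a given word. Greedy choice therefore gives a code of minimum distance at least $D$ and size at least

$$q^h/(hq)^D\ge q^{\,h-D(1+\log h)}.$$

Let $\mathcal G(C)$ consist of the networks $G_x$ for the codewords $x$.

**Blending two members.** Apply (11) to $G_x$ and $G_{x'}$ for distinct codewords. There are three kinds of terms.

- If $a\ne b$, then in every layer one of the two components has a single vertex. Mapping all pairs in that layer to one vertex satisfies (2), so the term is at most 1.
- If $a=b$ and $x_a=x'_a$, projecting onto the first component bounds the term by $C_a$.
- If $a=b$ and $x_a\ne x'_a$, the term is at most $C_a-\sqrt{C_a}$. There are at least $D$ such terms.

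Consequently,

$$\mu(G_x,G_{x'})\le C-D\sqrt{C/(2h)}+h^2\le C-\tfrac3{\sqrt2}\sqrt C+\sqrt C\le C-\sqrt C .$$

**Size of the family.** We have $\log q\ge(C/h-1)\min_a\rho(C_a)$. The size of the code and (13) give

$$\rho(C)\ge(1-C^{-1/10})\min_a\rho(C_a)>0 ,$$

so $\mathcal G(C)$ has at least two members. Each recursive step at least halves $C$. Unwinding the recursion yields

$$\rho(C)\ge\frac{\log K}{C_0}\prod_{i\ge0}\Bigl(1-(2^iC_0)^{-1/10}\Bigr)=2c\log K ,$$

where the equality defines $c$. The product is positive because $\sum_i2^{-i/10}$ converges, so $c>0$ is an absolute constant.

Finally, given $L\ge C\ge3$, choose $K=\lfloor3(L-1)/C\rfloor$. Then $K\ge2$ and $K\ge L/C$, so $K^2\ge2L/C$. The members of $\mathcal G(C)$ have at most $L-1$ inner layers and can be padded to exactly that many. Lemma 4 gives

$$R(L,C)\ge|\mathcal G(C)|\ge K^{2cC}\ge(2L/C)^{cC}.\qquad ∎$$
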